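# The 1 − 1/e Guarantee for Competitive Influence Maximization beyond Submodular Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two campaigns reach a user in the same step, a tie-breaking rule decides which one she adopts. Lin and Lui gave a $(1-1/e-\epsilon)$-approximation for the follower's seed selection problem, assuming that the rule makes influence submodular. We ask how far this guarantee extends without that assumption, for unit edge lengths and monotone local rules. Suppose that each user, independently and unknown to the follower, favors the follower with probability $\alpha$, favors the incumbent with probability $\beta$, and otherwise copies a random informer. Influence is not submodular when $0<\beta<1$. Nevertheless, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $1-1/e-\epsilon$ is achievable in polynomial time for every $\epsilon>0$ *if and only if* $\alpha\ge e\beta$ or $\beta=1$. For ties settled by a coin with positive bias, the threshold is exactly $e/(e+1)$. Our algorithm also covers every efficiently computable monotone local rule that gives the follower each tie with probability at least $e/(e+1)$. Finally, among anonymous monotone local rules that treat both campaigns alike, only the Wave propagation model admits the guarantee, under the same complexity assumption.

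## I. Introduction

Viral marketing gives a product to a few users and relies on word of mouth to reach the rest. Kempe et al. [1] modeled the choice of these $k$ *seeds* as an optimization problem. They showed that the expected spread under the Independent Cascade (IC) model is submodular, so that greedy selection achieves the ratio $1-1/e-\epsilon$.

A company often enters a market in which an incumbent has already placed its seeds. Lin and Lui [2] studied this *follower's* problem in their *General Competitive Independent Cascade (GCIC)* model, where each user ends up with the product of a nearest seed. The model leaves the tie-breaking rule open, but it assumes that the resulting influence is submodular. Their algorithm TCIM then achieves $1-1/e-\epsilon$.

The assumption holds if all users favor the follower, if all favor the incumbent, or if all copy a random neighbor among those who reach them first. It fails when users of the second kind are mixed at random with the others. In other cascade models, even slight violations of submodularity make the problem inapproximable [3], [4]. This raises a question: *which tie-breaking rules keep the guarantee $1-1/e$ itself, whether or not they keep submodularity?*

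**Contributions.** All results concern unit edge lengths and the monotone local rules of Definition 1. Impossibility claims assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- We identify a condition on single nodes, the *splitting condition*, and prove that it passes to the whole network. It yields a polynomial-time $(1-1/e-\epsilon)$-approximation (Theorem 1). This covers every efficiently computable rule that gives the follower each tie with probability at least $e/(e+1)\approx0.731$ (Theorem 2).
- We determine exactly which mixtures of the three standard rules keep the guarantee. Unless all users favor the incumbent, favoring the follower must be at least $e$ times as likely as favoring the incumbent (Theorem 4). In particular, the constant $e/(e+1)$ is optimal.
- We show that the Wave propagation model is the only anonymous rule that treats both sources alike and keeps the guarantee (Theorem 5).
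- We show that greedy selection misses the guarantee for every coin bias strictly between $0$ and $1$ (Theorem 6).

Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithm. Section V classifies tie-breaking rules, Section VI examines greedy selection, and Section VII lists what remains open.

## II. Background and Related Work

**Single Source Influence Maximization.** The ratio $1-1/e$ is optimal under the IC model, by Feige's hardness result for maximum coverage [5]. Mossel and Roch [6] proved that submodularity passes from local activation functions to global influence. Our Lemma 2 is a statement of the same kind for a different property. Reverse sampling is due to Borgs et al. [7], was refined by Tang et al. [8], and has recently been accelerated [9], [10].

**Competitive Influence Maximization.** Carnes et al. [11] introduced the Wave propagation model, and Budak et al. [12] introduced the campaign-oblivious model COICM. Chen et al. [13] discuss dominance, proportional and fixed-probability tie-breaking and their submodularity. We do not claim the failure of submodularity as new. Chen and Zhang [14] characterize submodularity in the related comparative model. The effect of the tie rule on block-structured random networks is studied in [15], from which we take the word *informer*.

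**Influence without Submodularity.** The sandwich method of Lu et al. [16] gives a ratio that depends on the instance. The ratio of Li et al. [3] decays exponentially in the number of non-submodular nodes. Schoenebeck and Tao [4] prove polynomial inapproximability for every fixed 2-quasi-submodular activation function. We know of no earlier result that retains $1-1/e$ on all networks under a non-submodular tie-breaking rule.

We borrow two techniques. The concave program in our algorithm is the Poisson rounding of Dughmi et al. [17], and our main reduction extends Feige's partition systems [5].

## III. Competitive Influence Maximization with Local Tie-Breaking

### A. Propagation Model

Let $G=(V,E)$ be a loopless directed graph with $n$ nodes. Each edge is *active* independently with a given probability. Write $d(S,u)$ for the number of edges on a shortest active path from a set $S$ to $u$.

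The incumbent $A$ and the follower $B$ have disjoint seed sets $S_A$ and $S$. A node at finite distance $t>0$ from $S_A\cup S$ adopts a product at step $t$. Its *informers* are its in-neighbors, through active edges, that adopted at step $t-1$.

**Definition 1 (Local rule).** A *type* of a node $u$ is a $\{0,1\}$-valued function $\tau(X,Y)$ of two disjoint sets of in-neighbors of $u$, not both empty, such that

- $\tau(X,\emptyset)=0$ and $\tau(\emptyset,Y)=1$;
- $\tau(X,Y)\le\tau(X',Y')$ whenever $X'\subseteq X$ and $Y\subseteq Y'$.

A *local rule* gives each node a distribution over types. The nodes draw their types $\tau_u$ independently of one another and of the edges. A node $u$ with $A$-informers $X$ and $B$-informers $Y$ adopts $B$ if $\tau_u(X,Y)=1$, and adopts $A$ otherwise.

Each node copies an informer, so it ends in the state of a nearest seed, as the GCIC model requires. The Distance-based model of [11] is not local in this sense, and we do not treat it.

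A rule is *anonymous* if $\Pr[\tau_u(X,Y)=1]=q(|X|,|Y|)$ for one function $q$, common to all nodes and networks. An anonymous rule is *fair* if $q(a,b)+q(b,a)=1$ for all $a,b$.

**Definition 2 (Mixed rule).** Let $\alpha,\beta,\gamma\ge0$ be rationals with sum $1$. Under $\mathrm{Mix}(\alpha,\beta,\gamma)$, a node

- with probability $\alpha$, adopts $B$ in every tie;
- with probability $\beta$, adopts $A$ in every tie;
- with probability $\gamma$, orders its in-neighbors uniformly at random and copies the first informer.

Thus $q(a,b)=\alpha+\gamma b/(a+b)$ for $a,b\ge1$. The case $\alpha=1$ is COICM as used in [2], and $\gamma=1$ is the Wave propagation model. We call $\mathrm{Mix}(\phi,1-\phi,0)$ the *coin rule* with bias $\phi$.

### B. Problem Definition

Let $\sigma(S)$ be the expected number of nodes that adopt $B$. The expectation is over both edges and types.

**Definition 3 (Competitive Influence Maximization, CIM [2]).** Given the network, the rule, $S_A$, and $1\le k\le|V\setminus S_A|$, find a set $S\subseteq V\setminus S_A$ of $k$ nodes that maximizes $\sigma(S)$.

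We denote the optimum by $OPT$. Seeds count toward influence, so $OPT\ge k$. A rule *keeps the guarantee* if CIM has a randomized polynomial-time $(1-1/e-\epsilon)$-approximation for every fixed $\epsilon>0$. Any better constant is NP-hard under every rule, since $S_A=\emptyset$ gives the IC model.

As in [2], algorithms may draw uniform numbers from $[0,1]$. We assume that types can be sampled and evaluated in polynomial time.

## IV. Proposed Algorithm for the CIM Problem

### A. Basic definitions and high level idea

Throughout, let $h(x)=1-e^{-x}$, so that $h(1)=1-1/e$.

**Definition 4 (Solo set).** Draw the active edges, all types, and a uniformly random *root* node. The *solo set* $R$ consists of the nodes $v\notin S_A$ such that, with these draws, the root adopts $B$ when $S=\{v\}$.

A solo set can be computed with at most $n$ simulations. It is a version, with the types fixed, of the set $V_R'$ that Lin and Lui use to bound $OPT$ from below.

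Solo sets ignore cooperation among seeds, so $S$ may win the root while missing $R$. We will show that this loss is offset by the outcomes in which $R$ contains *several* nodes of $S$. Those outcomes help because Poisson rounding hits a set containing $j$ optimal seeds with probability at least $h(j)$, which exceeds $h(1)$ for $j\ge2$. The following condition asks for this offset at a single node.

**Definition 5 (Splitting condition).** A local rule satisfies the *splitting condition* if the following holds for every node $u$. For every nonempty set $N$ of in-neighbors, and all disjoint nonempty sets $P_1,\dots,P_s$ of in-neighbors with union $P$,

$$\mathbb E\,h\Big(\sum_{i=1}^s\tau_u(N\setminus P_i,P_i)\Big)\ \ge\ h(1)\,\mathbb E\,\tau_u(N\setminus P,P).\tag{1}$$

### B. Propagation as a Circuit

A *circuit* is an acyclic network of inputs and gates, with parallel wires allowed and one input or gate designated as the output. A gate is a monotone function $\Gamma$ from subsets of its incoming wires to $\{0,1\}$, with $\Gamma(\emptyset)=0$. It is applied to the set of wires that carry $1$.

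A random gate *splits* if, for all disjoint nonempty sets of wires $P_1,\dots,P_s$,

$$\mathbb E\,h\Big(\sum_i\Gamma(P_i)\Big)\ \ge\ h(1)\,\mathbb E\,\Gamma\Big(\bigcup_iP_i\Big).\tag{2}$$

Every OR gate splits.

**Lemma 1.** *Fix the active edges and the root. There is a circuit with inputs $V\setminus S_A$, fixed wiring and independent random gates, whose output on $S$ indicates whether the root adopts $B$. Under the splitting condition, all its gates split.*

*Proof.* Let $t_u=d(S_A,u)$. We build a gate for each node $u$. If $t_u=0$, it is the constant $0$. If $t_u=\infty$, it is the OR of the inputs that reach $u$.

Otherwise, let $N_u\neq\emptyset$ be the set of active in-neighbors $w$ with $t_w=t_u-1$. The gate has a wire for each active in-neighbor and one extra wire $*$:

- the wire of $w\in N_u$ comes from the gate of $w$;
- the wire of $w\notin N_u$ carries $\mathbf 1[d(S,w)<t_u]$;
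- the wire $*$ carries $\mathbf 1[d(S,u)<t_u]$.

The last two indicators are ORs of inputs. Put $\Gamma_u(P)=1$ if $*\in P$, and $\Gamma_u(P)=\tau_u(N_u\setminus P,P)$ otherwise. This is a gate by Definition 1.

We check correctness by induction on $t_u$. If $d(S,u)<t_u$, every nearest seed of $u$ lies in $S$, so $u$ adopts $B$. Otherwise $u$ adopts at step $t_u$, and none of its active in-neighbors adopts before step $t_u-1$. Hence every node of $N_u$ is an informer. Any other active in-neighbor $w$ has $t_w\ge t_u$. It is therefore an informer exactly when $d(S,w)<t_u$, and in that case it holds $B$. So the set $P$ of wires carrying $1$ is the set of $B$-informers, and $N_u\setminus P$ is the set of $A$-informers.

Finally, (2) holds for $\Gamma_u$ when some $P_i$ contains $*$, because then $\Gamma_u(P_i)=1$. In all other cases, (2) is (1) with $N=N_u$. ∎

### C. From Nodes to the Network

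The next lemma is the main step. It loses nothing with the depth of the circuit, and it allows the wires into a gate to be correlated through shared ancestors.

**Lemma 2.** *Let $F$ be the output of a circuit whose gates are independent and split. For every set $T$ of inputs,*

$$\mathbb E\,h\Big(\sum_{v\in T}F(\{v\})\Big)\ \ge\ h(1)\,\mathbb E\,F(T).$$

*Proof.* **Step 1: conditioning.** Condition on the values $(y_z)$ of all gates $z$ when exactly the inputs in $T$ are on. These values determine the set $P_z$ of wires into $z$ that carry $1$. The conditioning event is $\bigcap_z\{\Gamma_z(P_z)=y_z\}$, so the gates remain independent. It suffices to prove the inequality conditionally, and there is nothing to prove if $F(T)=0$.

By monotonicity, an input or gate of value $0$ stays $0$ on every subset of $T$. Delete all of these, together with their wires. Each remaining gate has the nonempty wire set $P_z$ and is conditioned on $\Gamma_z(P_z)=1$.

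Let $Q_1,\dots,Q_s$ be a partition of $P_z$. The sum $\sum_i\Gamma_z(Q_i)$ vanishes whenever $\Gamma_z(P_z)=0$. Dividing (2) by $\Pr[\Gamma_z(P_z)=1]$ therefore shows that the conditional law satisfies

$$\mathbb E\exp\Big(-\sum_i\Gamma_z(Q_i)\Big)\le 1/e.\tag{3}$$

It remains to prove the following claim. *If a circuit $C$ has input set $T$, and its gates are independent, each has a wire, and each satisfies (3) for every partition of its wires, then $\mathbb E\,e^{-|R(C)|}\le1/e$.* Here $R(C)$ is the set of $v\in T$ for which $C$ outputs $1$ on $\{v\}$.

**Step 2: replacing a gate by a random input.** We use induction on the number of gates. If there are none, the output is an input and $|R(C)|=1$.

Otherwise, choose a gate $z$ whose wires all come from inputs. Let $J$ be the random set of $v\in T$ such that $z$ outputs $1$ on $\{v\}$, and define

$$\kappa(I)=\mathbb E\,h(|J\cap I|),\qquad I\subseteq T.$$

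Since $h$ is increasing and concave, $\kappa$ is monotone and submodular, and $\kappa(\emptyset)=0$. Partition the wires of $z$ according to the input they come from. Then (3) gives $\kappa(T)\ge h(1)$.

Order $T$ as $v_1,v_2,\dots$, and define a probability vector by

$$\pi_{v_i}=\frac{\kappa(\{v_1,\dots,v_i\})-\kappa(\{v_1,\dots,v_{i-1}\})}{\kappa(T)}.$$

Submodularity gives $\kappa(T)\,\pi(I)\le\kappa(I)$, where $\pi(I)=\sum_{v\in I}\pi_v$. Hence

$$h(1)\,\pi(I)\le\kappa(I)\qquad\text{for all }I\subseteq T.\tag{4}$$

Let $C_v$ be obtained by deleting $z$ and feeding its outgoing wires from input $v$. If $z$ was the output, $v$ becomes the output. The other gates keep their wire sets and their laws, so the induction hypothesis applies to every $C_v$.

Now fix all gates except $z$. Let $R_0$ be the set of $v$ for which the output on $\{v\}$ is $1$ when $z$ is forced to $0$. Let $I$ be the set of $v\notin R_0$ for which it is $1$ when $z$ is forced to $1$. By monotonicity,

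$$R(C)=R_0\cup(J\cap I),\qquad R(C_v)=R_0\cup(\{v\}\cap I).$$

Averaging over the gate $z$ and using (4), we get

$$\mathbb E_z\,e^{-|R(C)|}=e^{-|R_0|}\big(1-\kappa(I)\big)\le e^{-|R_0|}\big(1-h(1)\pi(I)\big)=\sum_v\pi_v\,e^{-|R(C_v)|}.$$

The vector $\pi$ does not depend on the other gates. Averaging over them and applying the induction hypothesis proves the claim. ∎

**Lemma 3.** *Under the splitting condition, every $S\subseteq V\setminus S_A$ satisfies*

$$(1-1/e)\,\sigma(S)\ \le\ n\,\mathbb E\,h(|R\cap S|)\ \le\ n\Pr[R\cap S\ne\emptyset]\ \le\ \sigma(S).$$

*Proof.* For the first inequality, apply Lemmas 1 and 2, and average over the active edges and the root. The second holds because $h(0)=0$ and $h\le1$. For the third, the circuit is monotone, so $S$ wins the root whenever one of its nodes wins it alone. ∎

### D. The Algorithm as a whole

Lemma 3 followed by greedy coverage would only give the ratio $(1-1/e)^2$. Algorithm 1 instead optimizes the second quantity in Lemma 3 directly, and so pays the factor $1-1/e$ once. We write $x(R)=\sum_{v\in R}x_v$.

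> **Algorithm 1** (input: the instance, $\epsilon\in(0,1)$ and $\ell\ge1$)
>
> 1. Generate a collection $\mathcal R$ of $\theta=\lceil27n((k+\ell)\ln n+\ln4)/(k\epsilon^2)\rceil$ independent solo sets.
> 2. Maximize $H(x)=\frac n\theta\sum_{R\in\mathcal R}h(x(R))$, up to additive error $\epsilon/3$, over nonnegative vectors $x$ on $V\setminus S_A$ with sum $k$.
> 3. Start with $S=\emptyset$. For $i=1,\dots,k$, add a node $v\notin S_A$ that minimizes $U_i(S\cup\{v\})$, where $U_i(S)=\sum_{R\in\mathcal R:\,R\cap S=\emptyset}(1-x(R)/k)^{k-i}$.
> 4. If nodes were repeated, pad $S$ to size $k$. Return $S$.

**Theorem 1.** *Under any local rule that satisfies the splitting condition, Algorithm 1 returns $S$ with $\sigma(S)\ge(1-1/e-\epsilon)OPT$ with probability at least $1-n^{-\ell}$. Its running time is polynomial in the input size, $\ell$ and $1/\epsilon$.*

*Proof.* The function $H$ is concave, with first and second partial derivatives bounded by $n$ in absolute value. So Step 2 takes polynomial time by standard convex optimization. The other steps are clearly polynomial.

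We have $U_{i-1}(S)=\sum_v(x_v/k)\,U_i(S\cup\{v\})$, so Step 3 never increases $U$. Also, $U_0(\emptyset)\le\sum_Re^{-x(R)}$, and $U_k(S)$ counts the sets that $S$ misses. Let $\hat g(S)$ be $n$ times the fraction of $\mathcal R$ that $S$ hits. It follows that $\hat g(S)\ge H(x)$.

By the Chernoff bound, an average of $\theta$ i.i.d. variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by at least $\eta$ with probability at most $2\exp(-\theta\eta^2/(2\mu+\eta))$. Let $T$ be optimal and take $\eta=\epsilon\,OPT/(3n)$. Apply the bound to $h(|R\cap T|)$, and to $\mathbf 1[R\cap S'\neq\emptyset]$ for every $k$-set $S'\subseteq V\setminus S_A$.

All these means are at most $OPT/n$ by Lemma 3. Since $OPT\ge k$, the total failure probability is at most $4n^k\exp(-\theta\epsilon^2k/(27n))\le n^{-\ell}$. If no estimate fails, Lemma 3 gives

$$\sigma(S)\ge\hat g(S)-\tfrac\epsilon3OPT\ge H(\mathbf 1_T)-\tfrac{2\epsilon}3OPT\ge n\,\mathbb E\,h(|R\cap T|)-\epsilon\,OPT\ge(1-1/e-\epsilon)OPT.\qquad∎$$

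## V. Analyzing Various Tie-Breaking Rules

### A. Rules that Favor the Follower

**Theorem 2.** *The following rules keep the guarantee:*

*(a) $\mathrm{Mix}(\alpha,\beta,\gamma)$ with $\alpha\ge e\beta$, even if the parameters vary from node to node;*

*(b) every local rule whose probabilities $q_u(X,Y)=\Pr[\tau_u(X,Y)=1]$ are computable in polynomial time and are at least $e/(e+1)$ whenever $Y\ne\emptyset$.*

*Proof.* Inequality (1) is an equality for $s=1$, so let $s\ge2$.

(a) Consider the left side of (1) minus the right side for each type. For a node that favors $B$, it is $h(s)-h(1)\ge h(1)/e$. For a node that favors $A$, it is at least $-h(1)$. For a node that copies its first informer, it is nonnegative: if the first element of $N\cup P$ lies in $P_i$, then it is also first in $N\cup P_i$. The average is at least $h(1)(\alpha/e-\beta)\ge0$.

(b) During a cascade, each type is evaluated at most once, on a pair determined by earlier adoptions. Hence $\sigma$ depends only on the functions $q_u$. We may therefore use the types $\tau_u(X,Y)=\mathbf 1[\xi_u\le q_u(X,Y)]$, with $\xi_u$ uniform on $(0,1]$. When $\xi_u\le e/(e+1)$, all $s$ summands in (1) equal $1$. So the left side is at least

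$$\frac e{e+1}\,(1-e^{-2})=1-\frac1e.$$

In both cases Theorem 1 applies. ∎

### B. A Network Construction

Our negative results share one construction. Fix an anonymous rule $q$ and a set $\mathcal C$ of *candidates*.

**Definition 6 (Test).** A *test* is a list $(C_1,\dots,C_D)$ of subsets of $\mathcal C$, possibly empty or repeated. Its value on $S\subseteq\mathcal C$ is $q(D-j,j)$, where $j$ is the number of entries that $S$ meets. For a family of tests, $\mathrm{val}(S)$ is the average value.

**Lemma 4.** *Suppose that $q(1,1)>0$, and fix $\delta>0$ and $D$. Given $k$ and a family of tests of length at most $D$, one can build in polynomial time a network containing $\mathcal C$, and a number $Z$, such that*

$$|\sigma(S)/Z-\mathrm{val}(S\cap\mathcal C)|\le\delta\qquad\text{whenever }|S|\le k.$$

*The network is acyclic, all its edges have probability $1$, and $|S_A|=1$.*

*Proof.* Let $S_A=\{a_0\}$, and choose $m\ge1$ with $D(1-q(1,1))^m\le\delta/3$. A *relay* for $C\subseteq\mathcal C$ consists of

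- two paths $a_1\to\dots\to a_{m+1}$ and $b_1\to\dots\to b_m$;
- the edge $a_0\to a_1$, and the edges $b_i\to a_{i+1}$ for $i\le m$;
- an edge from each candidate in $C$ to $b_1$.

Suppose that no seed lies inside the relay. Then $a_{m+1}$ adopts at step $m+1$. If $S$ misses $C$, it adopts $A$. If $S$ meets $C$, it adopts $A$ only when $A$ wins $m$ successive one-against-one ties, which has probability $(1-q(1,1))^m$.

A *block* for a test has one relay for each entry, a node $z$ fed by the last nodes $a_{m+1}$ of these relays, and $M$ leaves fed by $z$. If no seed lies inside the block, the probability that $z$ adopts $B$ is within $\delta/3$ of the value of the test.

Build $\lceil3k/\delta\rceil$ disjoint blocks for each test. A seed inside a block affects no other block, so at most a $\delta/3$ fraction of the blocks is disturbed. Let $Z$ be the total number of leaves, and choose $M$ so that there are at most $\delta Z/3$ other nodes. The three errors sum to at most $\delta$. ∎

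Consequently, suppose it is NP-hard to distinguish $\max_{|S|\le k}\mathrm{val}(S)\ge v$ from $\max_{|S|\le k}\mathrm{val}(S)\le v'$, for constants $v>v'$. Then CIM is NP-hard to approximate within any constant factor above $v'/v$.

**Example of non-submodularity.** Take a mixed rule with $0<\beta<1$, so that $q(1,1)=\alpha+\gamma/2>0$. On the single test $(\{x\},\{y\},\{z\})$, the second seed gains $\gamma/3$ and the third gains $\beta+\gamma/3$. By Lemma 4, $\sigma$ is not submodular on some network. Thus Theorem 2(a) goes beyond the GCIC assumption whenever $\beta>0$.

### C. Mixed Rules

We use the hardness of regular *Label Cover* [18], [19], [5]. An instance is a biregular bipartite graph with sides $U$ and $W$, together with a map $\pi_f:\Sigma_U\to\Sigma_W$ for each edge $f$. A labeling $\lambda$ satisfies $f=(u,w)$ if $\pi_f(\lambda(u))=\lambda(w)$. For every $\eta>0$, there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

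**Theorem 3.** *Let $\beta<1$ and $\epsilon>0$. Under $\mathrm{Mix}(\alpha,\beta,\gamma)$, it is NP-hard to approximate CIM within*

$$\alpha(1-e^{-2})+\gamma(1-e^{-1})+\epsilon\ =\ (1-1/e)\,(1-\beta+\alpha/e)+\epsilon,$$

*whenever this number is below $1$. This holds even on acyclic networks with all edge probabilities $1$ and one incumbent seed.*

*Proof.* Let $\mathcal C=U\times\Sigma_U$ and $k=|U|$. Fix a large integer $r$. There is one test for each outcome of the following experiment.

1. Choose $w\in W$ uniformly.
2. For each *slot* $(c,i)\in\{0,1\}\times[r]$, independently choose a uniform edge $f_{c,i}=(u_{c,i},w)$ at $w$.
3. Choose independent uniform functions $g_0,g_1:\Sigma_W\to[r]$.

The outcomes are equally likely, and there are polynomially many.

A candidate $(u,a)$ *claims* the pair $(c,b)\in\{0,1\}\times\Sigma_W$ if $u=u_{c,i}$ and $\pi_{f_{c,i}}(a)=b$ for $i=g_c(b)$. The test has one entry $C_y$ for each $y\in\{0,1\}^{\Sigma_W}$. It consists of the candidates that claim $(y_b,b)$ for some $b$.

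**Satisfiable instances.** Let $\lambda$ satisfy all edges, and let $S=\{(u,\lambda(u)):u\in U\}$. In every test, both $(0,\lambda(w))$ and $(1,\lambda(w))$ are claimed by members of $S$. So $S$ meets every entry, and $\mathrm{val}(S)=1$.

**Instances of value at most $\eta$.** Let $|S|\le k$. Define

$$L_u=\{a:(u,a)\in S\},\qquad\Lambda_{c,i}=\pi_{f_{c,i}}(L_{u_{c,i}}),\qquad L=\sum_{c,i}|\Lambda_{c,i}|.$$

Each $u_{c,i}$ is uniform on $U$, so $\mathbb E\,L\le2r$. Say that a *collision* occurs if the sets $\Lambda$ of two different slots intersect.

We first bound the probability of a collision. For any $K>0$, Markov's inequality shows that some slot has $|L_{u_{c,i}}|>K$ with probability at most $2r/K$. Now fix two slots, with edges $f=(u,w)$ and $f'=(u',w)$. Draw two independent labelings $\lambda,\lambda'$ of $U$, choosing each label uniformly from the corresponding list, or arbitrarily if the list is empty. Then

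$$\Pr[\pi_f(\lambda(u))=\pi_{f'}(\lambda'(u'))]\le\eta.$$

Indeed, the left side is the expected fraction of satisfied edges when $U$ is labeled by $\lambda$ and each $w$ is labeled by projecting $\lambda'$ along a random edge. If the two slots collide and both lists have size at most $K$, the displayed event has conditional probability at least $K^{-2}$. Summing over the pairs of slots gives

$$\Pr[\text{collision}]\le 2r/K+2r^2K^2\eta.\tag{5}$$

Next, condition on edges with no collision. Each of the $L$ projected labels $b$ belongs to exactly one slot $(c,i)$, and $S$ claims $(c,b)$ exactly when $g_c(b)=i$. These $L$ events are independent, each has probability $1/r$, and no other pair is claimed.

In particular, no label is claimed with both values of $c$. So $S$ misses any entry $C_y$ with $y_b=1-c$ for all claimed pairs $(c,b)$. The value of the test is therefore

$$\alpha\cdot\mathbf 1[\text{some entry is met}]+\gamma\cdot(\text{fraction of entries met}).$$

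For a uniformly random $y$, each of the $L$ labels causes $C_y$ to be met with probability $1/(2r)$, independently. So the conditional expectation of the value is

$$\alpha\big(1-(1-\tfrac1r)^L\big)+\gamma\big(1-(1-\tfrac1{2r})^L\big).$$

This expression is nonnegative, increasing and concave in $L$. Jensen's inequality and (5) give

$$\mathrm{val}(S)\le\alpha\big(1-(1-\tfrac1r)^{2r}\big)+\gamma\big(1-(1-\tfrac1{2r})^{2r}\big)+\frac{2r}K+2r^2K^2\eta.$$

Choose $r$ large, then $K$ large, then $\eta$ small. The bound becomes at most $\alpha(1-e^{-2})+\gamma(1-e^{-1})+\epsilon/2$. The tests have constant length and $q(1,1)>0$, so Lemma 4 completes the proof. ∎

The algorithm and the hardness bound meet exactly.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\mathrm{Mix}(\alpha,\beta,\gamma)$ keeps the guarantee if and only if $\alpha\ge e\beta$ or $\beta=1$. In particular, the coin rule with bias $\phi>0$ keeps it if and only if $\phi\ge e/(e+1)$.*

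*Proof.* The case $\alpha\ge e\beta$ is Theorem 2(a). If $\beta=1$, a node $u$ adopts $B$ exactly when $d(S,u)<d(S_A,u)$. Then $\sigma$ is a coverage function, and greedy selection applies. In the remaining cases, $\beta<1$ and $1-\beta+\alpha/e<1$, so Theorem 3 gives hardness at a constant below $1-1/e$. ∎

### D. Fair Rules

Among fair rules, no deviation from proportional tie-breaking keeps the guarantee, however small it is. We use Feige's theorem [5]: for every $\eta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\eta$ fraction.

**Theorem 5.** *Let $q$ be a fair local rule. If $q(a,b)=b/(a+b)$ for all $a,b$, which is the Wave propagation model, then $q$ keeps the guarantee. Otherwise, CIM is NP-hard to approximate within some constant $\rho_q<1-1/e$.*

*Proof.* The first statement is known [11], and is also a case of Theorem 2(a).

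For the second, choose $D$ such that $q_j:=q(D-j,j)$ is not identically $j/D$. Since $q_0=0$ and $q_D=1$, this sequence is not additive. So there are $i,j\ge1$ with $i+j\le D$ and

$$\Delta:=q_i+q_j-q_{i+j}\ne0.$$

Fairness gives $q_{D-i}=1-q_i$, which excludes $i+j=D$. Hence $l=D-i-j\ge1$.

Take the sets of Feige's instance as candidates. Let $C_x$ consist of the sets containing the element $x$, and let $p$ be the fraction of elements that $S$ covers.

**Case $\Delta<0$.** Here $q_{i+j}>0$. For each ordered pair $(x,y)$ of elements, not necessarily distinct, form a test with $i$ copies of $C_x$, $j$ copies of $C_y$, and $l$ empty entries. Then

$$\mathrm{val}(S)=p(1-p)(q_i+q_j)+p^2q_{i+j}=p\,q_{i+j}+\Delta\,p(1-p).$$

**Case $\Delta>0$.** For each ordered triple $(x,y,z)$, form a test with $i$ copies of $C_x$, $j$ copies of $C_y$, and $l$ copies of $C_z$. By fairness, $q_i+q_j+q_l=1+\Delta$ and $q_{i+j}+q_{i+l}+q_{j+l}=2-\Delta$. So

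$$\mathrm{val}(S)=p(1-p)^2(1+\Delta)+p^2(1-p)(2-\Delta)+p^3=p-\Delta\,p(1-p)(2p-1).$$

In both cases $\mathrm{val}(S)=Q(p)$ for a polynomial $Q$. It is nondecreasing on $[0,1]$, because $q_0\le\dots\le q_D$ by Definition 1. Since $1-1/e>1/2$, both formulas give $Q(1-1/e)<(1-1/e)\,Q(1)$. The strict inequality persists for $Q(1-1/e+\eta)$ when $\eta$ is small. As $q(1,1)=1/2$, Lemma 4 applies. ∎

## VI. Comparison with Greedy Selection

TCIM repeatedly adds the node with the largest estimated marginal gain in $\sigma$. This selection method cannot replace Algorithm 1, even if all gains are known exactly.

**Theorem 6.** *For every coin rule with $0<\phi<1$, there is an instance on which exact greedy selection obtains less than $(1-1/e)OPT$.*

*Proof.* We give tests rational weights, which can be realized by repetition and rescaling. Fix an integer $L$, take an even $k>2L$, and define $w$ by $\phi w=L/(k-2L)$. The candidates are $x_1,\dots,x_k$, $y_1,\dots,y_{k-L}$ and $s_1,\dots,s_L$. The tests are as follows.

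| Test | Range | Weight |
|---|---|---|
| $(\{x_i,y_j\})$ | $i\le k,\ j\le k-L$ | $(1-1/k)^{j-1}/k^2$ |
| $(\{x_i\})$ | $i\le k$ | $(1-1/k)^{k-L}/k$ |
| $(\{x_{2i-1}\},\{x_{2i}\},\{x_{2i},s_j\})$ | $i\le k/2,\ j\le L$ | $2w/(kL)$ |

In addition, each $y_j$ and each $s_j$ has a private one-entry test of small weight $\zeta>0$. The set $\{x_1,\dots,x_k\}$ has value $1+w$.

As long as only nodes $s_j$ have been chosen, a new $s_j$ gains $1/(k-2L)+\zeta$. A node $x_i$ gains at most $(1+2\phi w)/k=1/(k-2L)$, and a node $y_j$ gains at most $1/k+\zeta$. So greedy first takes all the $s_j$.

After that, a single $x_i$ gains nothing on the three-entry tests. Once $y_1,\dots,y_{j-1}$ have been chosen, $x_i$ gains $(1-1/k)^{j-1}/k$. The node $y_j$ gains $\zeta$ more than this, and later $y$'s gain less than $y_j$. So greedy takes the $y_j$ in order.

Apart from the term $k\zeta$, its value as $k\to\infty$ is

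$$\phi w+1-(1-1/k)^{k-L}=(1-1/e)\Big(1+\frac Lk\Big)+\frac1{2ek}+O(k^{-2}).$$

On the other hand, $(1-1/e)(1+w)=(1-1/e)\big(1+\frac L{\phi k}\big)+O(k^{-2})$. Choose $L$ with $(1-1/e)L(1/\phi-1)>1/(2e)$, then $k$ large, then $\zeta$ small. Greedy falls strictly short.

All the comparisons above are strict, except among the $s_j$, whose order does not matter. They therefore persist in the network of Lemma 4 for small $\delta$, where a non-candidate gains at most $2\delta Z$. ∎

## VII. Conclusion

Submodularity is not necessary for the ratio $1-1/e$ in competitive influence maximization. For monotone local rules and unit edge lengths, the splitting condition suffices. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the boundary for mixtures of the three standard rules is $\alpha=e\beta$, apart from the isolated rule $\beta=1$. Under the same assumption, the Wave propagation model is the only fair rule that keeps the guarantee.

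Three questions remain open. We have not determined the optimal ratio when $\alpha<e\beta$ and $\beta<1$, where Theorem 3 gives only an upper bound. We have not classified all local rules. Finally, our running time is polynomial, and we do not know whether it can be made nearly linear.
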